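# Factorial Difference-in-Differences with Unobserved Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

In factorial difference-in-differences (FDID), one event reaches every unit, and the question is whether a baseline factor $G$ changes its impact. Xu, Zhao, and Ding (2026) identify this causal moderation under factorial parallel trends, which excludes unobserved confounders of $G$ and the outcome trends. We allow such confounders. Suppose their assumptions hold only within latent types, whose number is finite but unknown and arbitrarily large. We show that one extra pre-event period generically identifies causal moderation, provided that outcomes within each type are built from independent shocks and that the types are ranked alike in both groups. Unit effects are unrestricted, shock distributions are nonparametric, and any finite number of persistent shocks may enter through unknown polynomials. Without the ranking, the identified set is finite and we describe it exactly. Without the extra period, it contains an interval. We also give root-$n$ estimators and allow the confounder to have a continuous component.

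*Keywords:* causal moderation, finite mixture, fixed effects, generic identification, parallel trends

## 1. Introduction

Many panel studies ask whether some characteristic of a place protected it from a shock that struck everywhere. Cao, Xu, and Zhang (2022), whose study serves as our running example, find that mortality rose less during China's Great Famine in counties with more social capital. Those counties may also have been better governed, and governance is not recorded in the data.

Xu, Zhao, and Ding (2026), henceforth XZD, call this design factorial difference-in-differences. Under no anticipation and canonical parallel trends, they show that the difference-in-differences (DID) estimand equals *effect modification*, a descriptive contrast. Their Proposition 3 and Corollary 1 identify *causal moderation* when factorial parallel trends also holds, either marginally or given observed covariates. They stress that this assumption is strong and that a variable such as governance can violate it.

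This paper identifies causal moderation when the assumptions of XZD hold only given an *unobserved* variable $U$ with $K$ levels. Their Proposition 3 is the case $K=1$. Our main result, Proposition 2, shows that two pre-event periods and one post-event period suffice for every finite $K$. It uses no instrument, auxiliary proxy, or unexposed group, and it lets $G$ affect the pre-event outcomes.

For $K\ge2$ we need three further conditions. Within each type and group, outcomes consist of an arbitrary unit effect and independent transitory and persistent shocks. The transitory shock distributions are generic. Finally, some known moment ranks the types in the same order in both groups. We show that the conclusion fails if any one of these conditions, or the third period, is removed.

The paper adds to two literatures. The first concerns causal moderation, where existing results require comparability given observed variables (VanderWeele 2009; Bansak 2021; XZD; Zhang, Qin, and Xu 2026). Latent-variable methods for canonical DID address a different design, one with untreated comparison units. We borrow the idea of parallel trends within latent types from Ahn and Kasahara (2023). Their result for discrete Markov outcomes (Ahn and Kasahara 2026, Proposition 4) uses at least four periods and ties the number of types to the panel length. Ishimaru (2026) allows nonseparable heterogeneity, which we do not. He requires early outcomes to be independent of the group given the latent variable, and with three periods a unit effect already uses up the latent dimension that his conditions generally permit. In cross-sections, Jun and Zincenko (2026) fit a mixture within each treatment arm for sensitivity analysis.

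The second literature concerns nonparametric mixtures. Three conditionally independent measurements identify a finite mixture under rank conditions, whereas two generally do not (Hall and Zhou 2003; Allman, Matias, and Rhodes 2009). Removing a unit effect from three periods leaves only two measurements, which share a shock as in Kotlarski (1967). We prove that mixtures of such pairs are generically unique for any number of components, even with additional nonlinear persistent shocks. To our knowledge this result is new.

Section 2 gives an example, and Section 3 sets up the problem. Section 4 contains the identification results. Section 5 treats finitely many moments and estimation, Section 6 gives further extensions, and Section 7 offers recommendations. All proofs are in the Supplementary Materials.

## 2. An FDID Example

Suppose that half of the counties have high social capital ($G=1$), and that mean mortality would be constant over time without the famine. Counties are either well or poorly governed.

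| Type | Share if $G=1$ | Share if $G=0$ | Famine effect at $g=1$ | Famine effect at $g=0$ |
|---|---|---|---|---|
| Well governed | 0.8 | 0.2 | 3 | 2 |
| Poorly governed | 0.2 | 0.8 | 9 | 8 |

Canonical parallel trends holds, and mean pre-trends are flat. The DID estimand is $4.2-6.8=-2.6$, while causal moderation is $+1$.

Now suppose that mortality also receives independent yearly shocks with generic type-specific distributions, and that it is more volatile in poorly governed counties. Proposition 2 then recovers the whole table from three years of data, although no county's type is observed.

## 3. FDID in a Two-Group, Three-Period Panel Setting

### 3.1 Observed data

Units are drawn independently from a common population, and we omit the unit index. We observe $G\in\{0,1\}$ and outcomes $Y_1,Y_2,Y_3$. The event occurs between periods 2 and 3, which are the two periods used by XZD. Write
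$$W=Y_2-Y_1,\qquad D=Y_3-Y_2,\qquad e=\mathbb P(G=1).$$
The DID estimand is $\tau_{\rm DID}=\mathbb E[D\mid G=1]-\mathbb E[D\mid G=0]$.

### 3.2 Potential outcomes and estimand

Following XZD, let $Y_t(g,z)$ be the outcome when the baseline factor is set to $g$ and exposure is set to $z$. All potential outcomes have finite means. Put $\Delta Y(g,z)=Y_3(g,z)-Y_2(g,z)$.

**Assumption 1 (Universal exposure and no anticipation).** $Y_t=Y_t(G,1)$ for all $t$, and $Y_2(g,0)=Y_2(g,1)$ for $g=0,1$.

**Definition 1 (Causal moderation).**
$$\tau_{\rm cm}=\mathbb E[Y_3(1,1)-Y_3(1,0)-Y_3(0,1)+Y_3(0,0)].$$

### 3.3 Latent types

Let $U\in\{1,\dots,K\}$ be unobserved, with $K$ unknown. We call $\{G=g,U=u\}$ *cell* $(g,u)$ and write
$$\pi_{gu}=\mathbb P(U=u\mid G=g),\qquad \mu_{gu}=\mathbb E[D\mid G=g,U=u].$$

**Assumption 2 (Latent canonical and factorial parallel trends).** Every cell has positive probability, and

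1. $\mathbb E[\Delta Y(G,0)\mid G=1,U]=\mathbb E[\Delta Y(G,0)\mid G=0,U]$;
2. $\mathbb E[\Delta Y(g,z)\mid G=1,U]=\mathbb E[\Delta Y(g,z)\mid G=0,U]$ for $g,z=0,1$.

For $K=1$, Assumptions 1–2 are the hypotheses of XZD's Proposition 3(ii). For general $K$, their Corollary 1 gives
$$\tau_{\rm cm}=\sum_{u=1}^K\{e\pi_{1u}+(1-e)\pi_{0u}\}(\mu_{1u}-\mu_{0u}).\tag{1}$$
The difficulty is that $K$, $\pi_{gu}$, and $\mu_{gu}$ are not observed.

## 4. Identification

We first state conditions that separate the types within each group. We then match the types across groups and examine which conditions are needed.

### 4.1 Conditions on the shocks

**Assumption 3 (Independent shocks).** Within each cell,
$$Y_t=\alpha+\sum_{j=1}^{M}h_{jt}(\xi_j)+\varepsilon_t,\qquad t=1,2,3.\tag{2}$$
The $h_{jt}$ are real polynomials. The variables $\varepsilon_1,\varepsilon_2,\varepsilon_3,\xi_1,\dots,\xi_M$ are independent and have finite moments of all orders. The number $M\ge0$, the polynomials, and the distributions are unknown and may differ across cells.

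The unit effect $\alpha$ may depend arbitrarily on $G$, $U$, and the shocks. The *transitory shocks* $\varepsilon_t$ have unrestricted means, so they include period effects and the mean impact of the event. The *persistent shocks* $\xi_j$ cover autoregressions with independent innovations and initial value, random trends, and factor models with independent loadings. By polynomial interpolation, a single persistent shock can generate any finitely supported distribution of $(Y_1,Y_2,Y_3)$.

If $h_{js}-h_{jt}$ is constant for some $s\ne t$, then shock $j$ can be absorbed into $\alpha$ and the transitory shock of the remaining period, up to constants. This preserves independence. We always use a representation in which all such shocks have been absorbed.

The next condition excludes exact coincidences between types. Recall that numbers are *algebraically independent* over a field if no finite subset of them satisfies a nonzero polynomial equation with coefficients in that field.

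**Assumption 4 (Generic transitory shocks).** For each cell $(g,u)$ and each $t$, there are infinitely many moments of $\varepsilon_t$ in that cell that are algebraically independent over the field generated by the joint moments of $(W,D)$ in the cells $(g,u')$, $u'\neq u$.

The assumption permits a type to have the same shock distribution in all periods and in both groups. Proposition 1 explains the word "generic."

**Proposition 1.** Fix all features of (2) except the distributions of the transitory shocks.

1. Suppose these distributions are drawn at random, independently across the types in each group. Suppose also that, for each shock and each $n\ge2$, its moments of orders $2,\dots,n$ have a joint density. Then Assumption 4 holds with probability one.
2. Starting from any distributions allowed by Assumption 3 and any $\rho>0$, one can ensure Assumption 4 by adding to each $\varepsilon_t$ an independent mean-zero variable bounded by $\rho$.
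3. Suppose each $\varepsilon_t$ in cell $(g,u)$ is log-gamma, with fixed location and scale and with shape $\kappa_{gu}$. Then Assumption 4 holds for Lebesgue-almost every $(\kappa_{gu})$.

### 4.2 Identifying causal moderation

Formula (1) requires us to know which type in one group corresponds to which type in the other.

**Assumption 5 (Common ranking).** There is a known polynomial $\psi$ with rational coefficients, in $W$ alone or in $D$ alone, such that $\psi_{gu}=\mathbb E[\psi\mid G=g,U=u]$ is strictly increasing in $u$ for both $g$.

The choices $\psi=W$, $\psi=W^2$, and $\psi=D$ rank the types by pre-trend, pre-event volatility, and change during the event. Only the order has to agree across groups. The values need not.

A *structure* is a joint distribution of $G$, $U$, and the potential outcomes. A *rival* is a structure that satisfies Assumptions 1–3, with any finite number of types, and yields the true distribution of $(G,Y_1,Y_2,Y_3)$. Rivals may have any finite number of persistent shocks and need not satisfy Assumption 4.

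**Proposition 2 (Main result).** Suppose Assumptions 1–4 hold.

1. Every rival has at least $K$ types, and every rival satisfying Assumption 4 has exactly $K$. Thus $K$ is identified as the smallest number of types that fits the data.
2. In every rival with $K$ types, the shares $\pi_{gu}$ and all within-cell joint moments of $(W,D)$ equal the true ones, up to a permutation of types in each group. The values of $\tau_{\rm cm}$ among these rivals are exactly
$$\sum_{u=1}^K\{e\pi_{1\sigma(u)}+(1-e)\pi_{0u}\}(\mu_{1\sigma(u)}-\mu_{0u}),\tag{3}$$
where $\sigma$ ranges over the permutations of $\{1,\dots,K\}$.
3. If Assumption 5 also holds, then $\tau_{\rm cm}$ is point identified: every rival with $K$ types that satisfies Assumption 5 has the true value of $\tau_{\rm cm}$.

If $K=1$ is assumed, there are no types to separate or match. Assumptions 3–5 and period 1 are then unnecessary, and (1) is XZD's identity $\tau_{\rm cm}=\tau_{\rm DID}$.

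**Corollary 1.** Under Assumptions 1–5, the type-specific causal moderations $\mu_{1u}-\mu_{0u}$ are identified in the same sense. So are the gaps
$$\mathbb E[\Delta Y(g,1)\mid G=1]-\mathbb E[\Delta Y(g,1)\mid G=0]=\sum_u(\pi_{1u}-\pi_{0u})\mu_{gu},\qquad g=0,1.$$

Marginal factorial parallel trends sets both gaps to zero. That assumption is untestable on its own, but it becomes refutable within the present model.

### 4.3 What cannot be removed

Expression (3) describes what is lost without Assumption 5. Proposition 3 addresses the other requirements.

**Proposition 3.** Suppose Assumptions 1–3 and 5 hold, $K\ge2$, and $\varepsilon_3$ is not constant in cell $(1,1)$. In each of the following classes of structures with $K$ types, the values of $\tau_{\rm cm}$ include an interval of positive length:

1. structures satisfying Assumptions 1, 2, and 5 that yield the true distribution of $(G,Y_1,Y_2,Y_3)$;
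2. structures satisfying Assumptions 1–3 and 5 that yield the true distribution of $(G,Y_2,Y_3)$;
3. rivals satisfying Assumption 5, when the representations (2) in cells $(1,1)$ and $(1,2)$ differ only in the distribution of $\varepsilon_3$.

Part 1 shows that some restriction on serial dependence is needed. Part 2 shows that three is the smallest number of periods for which Proposition 2 holds. Part 3 shows that Assumption 4 cannot be omitted.

## 5. Extension to Finitely Many Moments

Assumption 4 involves infinitely many moments of unobserved variables. Once the size of the model is fixed, we can replace it by one inequality per group in finitely many *observed* moments.

### 5.1 Identification

Let $\mathcal M(K,M,d)$ be the class of structures satisfying Assumptions 1–3 and 5 with $K$ types, at most $M$ persistent shocks per cell, and polynomials of degree at most $d$, where $d\ge1$.

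For one group, let $\theta$ list the first $K-1$ type shares and, for each type, the moments of all shocks and the coefficients of $h_{j2}-h_{j1}$ and $h_{j3}-h_{j2}$. Each moment $\mathbb E[W^iD^j\mid G=g]$ is a polynomial $m_{ij}(\theta)$, with rational coefficients, in finitely many coordinates of $\theta$. Given $N$, let $m(\theta)$ collect those with $i+j\le N$, and let $m_g$ be the true value in group $g$.

**Proposition 4.** For each $(K,M,d,\psi)$ there are an integer $N$, a polynomial $Q$, and a smooth function $\Psi$ on an open set, with the following properties.

1. $Q(m(\theta))$ is not the zero polynomial in $\theta$.
2. For every structure in $\mathcal M(K,M,d)$ with $Q(m_0)Q(m_1)\ne0$, the point $(e,m_0,m_1)$ lies in the domain of $\Psi$, and $\tau_{\rm cm}=\Psi(e,m_0,m_1)$.

Any finite list of moments of a real variable ranges over a convex set with nonempty interior. Hence $Q(m(\theta))\ne0$ holds on an open, dense, full-measure subset of the finitely many parameters involved. It plays the role of a rank condition.

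### 5.2 Estimation

Let hats denote sample proportions and within-group sample moments from $n$ units. One estimator is $\Psi(\hat e,\hat m_0,\hat m_1)$.

A second estimator requires no knowledge of $N$, $Q$, or $\Psi$. Choose any sequence $N_n\to\infty$. For each group, choose a real $\hat\theta_g$ that minimizes
$$C_g(\theta)=\sum_{1\le i+j\le N_n}\frac{|\hat m_{g,ij}-m_{ij}(\theta)|}{\{(i+j)!\}^2}$$
to within $1/n$. Sort the fitted types by their values of $\psi_{gu}$, and substitute into (1) to obtain $\hat\tau$.

**Proposition 5.** Suppose the true structure is in $\mathcal M(K,M,d)$ and $Q(m_0)Q(m_1)\neq0$.

1. $\sqrt n\{\Psi(\hat e,\hat m_0,\hat m_1)-\tau_{\rm cm}\}$ converges to a mean-zero normal distribution.
2. If $\mathbb E\exp\{c(|W|+|D|)\}<\infty$ for some $c>0$, then $\hat\tau-\tau_{\rm cm}=O_p(n^{-1/2})$.

## 6. Other Extensions

### 6.1 A confounder with a continuous component

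So far, the persistent shocks do not confound mean trends within a type. We now let a unit's systematic pre-event trend $V$ be a further confounder, which may alter the impact of the event nonlinearly.

**Assumption 6 (Mixed confounder).** Every cell has positive probability. There is an unobserved real variable $V$ with $0<\mathbb P(G=1\mid U,V)<1$ almost surely, and both parts of Assumption 2 hold with $(U,V)$ in place of $U$. In cell $(g,u)$,
$$W=V+\varepsilon_2-\varepsilon_1,\qquad D=h_{gu}(V)+\varepsilon_3-\varepsilon_2.$$
Here $h_{gu}$ is an unknown polynomial, the variables $V,\varepsilon_1,\varepsilon_2,\varepsilon_3$ are independent with finite moments of all orders, and the $\varepsilon_t$ have mean zero.

**Proposition 6.** Suppose Assumptions 1 and 4–6 hold. In each cell, suppose that infinitely many moments of $V$ are algebraically independent over $\mathbb Q$. For each $u$, suppose that $h_{0u}$ and $h_{1u}$ either both have degree at least two, or are both linear with slopes outside $\{0,-1\}$. Then
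$$\tau_{\rm cm}=\mathbb E[h_{1U}(V)-h_{0U}(V)].\tag{4}$$
Every structure with at most $K$ types that satisfies Assumptions 1, 5, and 6 and yields the true observed distribution has this value of $\tau_{\rm cm}$. For $K=1$, Assumptions 4–5 are unnecessary.

The condition on $V$ is generic in the senses of Proposition 1. The case of one type and linear $h_{gu}$ is close to known non-Gaussian identification results (Reiersøl 1950; Kivva, Salehkaleybar, and Kiyavash 2023; Tramontano et al. 2025). Schennach and Hu (2013) treat nonlinear regression with a mismeasured regressor and mutually independent errors. Here the two errors share $\varepsilon_2$, and the regression also varies across latent types.

### 6.2 Observed covariates and a general baseline factor

Our proofs separate the types in one group at a time. With a discrete observed covariate, one can therefore apply Proposition 2 in each stratum and average the results. If $G$ has finitely many levels and the assumptions hold across all of them, the same proof identifies the causal moderation $\sum_u\mathbb P(U=u)(\mu_{g'u}-\mu_{gu})$ between any two levels.

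## 7. Recommendations for Applied Researchers

First, researchers should examine the joint distribution of the pre-event change and the event-period change. Section 2 shows that flat mean pre-trends can coexist with a DID estimand of the wrong sign, while the joint distribution can reveal the confounder.

Second, they should state which assumptions replace marginal factorial parallel trends. Table 1 summarizes the options. In particular, the ranking in Assumption 5 needs a substantive argument.

**Table 1. What is learned about $\tau_{\rm cm}$**

| Unobserved confounder | Periods | Assumptions | Conclusion |
|---|---|---|---|
| None | 2 | 1–2 | Equals $\tau_{\rm DID}$ (XZD) |
| $K\ge2$ types | 2 | 1–3, 5 | Not point identified |
| $K$ types | 3 | 1–4 | At most $K!$ values |
| $K$ types | 3 | 1–5 | Point identified |
| $K$ types and a continuous $V$ | 3 | As in Proposition 6 | Point identified |

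Third, identification does not guarantee precision. The rates in Proposition 5 are pointwise and take $(K,M,d)$ as given. We do not provide explicit values of $N$ or $Q$, and we have not studied finite-sample performance. Estimators based on higher moments may need large samples.

---

# Supplementary Materials

## A1. Proofs

### A1.1 Lemmas

The first lemma connects the mixture to the potential outcomes. Its first part is XZD's Corollary 1(ii), which we verify for completeness.

**Lemma A1.** (i) Assumptions 1–2 imply (1). (ii) Any distribution of $(G,U,Y_1,Y_2,Y_3)$ with finite means and positive cell probabilities arises from a structure satisfying Assumptions 1–2.

*Proof.* (i) No anticipation gives $Y_3(g,1)-Y_3(g,0)=\Delta Y(g,1)-\Delta Y(g,0)$. Part 2 of Assumption 2 gives
$$\mathbb E[\Delta Y(g,1)\mid U=u]=\mu_{gu},\qquad \mathbb E[\Delta Y(g,0)\mid U=u]=\mathbb E[\Delta Y(G,0)\mid G=g,U=u].$$
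By part 1, the last quantity does not depend on $g$. Take the difference over $g$ and average over $U$.

(ii) Set $Y_t(g,z)=Y_t$ for $t\le2$. Set $Y_3(g,0)=Y_2$, $Y_3(G,1)=Y_3$, and $Y_3(1-G,1)=Y_2+\mu_{1-G,U}$. Then $\Delta Y(g,0)=0$ and $\mathbb E[\Delta Y(g,1)\mid G,U]=\mu_{gU}$. ∎

The rest of the argument uses formal moment series, so convergence is never required. We differentiate an equality between two mixtures with respect to the moments of one type. This follows the tangent-space approach to generic tensor identifiability (for example, Chiantini and Ottaviani 2012). Lemma A2 then isolates the contribution of one period. It is an elementary case of the finiteness principle for overdetermined linear differential systems, and we prove it directly.

Let $\mathbb F$ be the fraction field of $\mathbb C[[x,y]]$. Define
$$(\ell_1,\ell_2,\ell_3)=(-x,\ x-y,\ y),\qquad (v_1,v_2,v_3)=(\partial_y,\ \partial_x+\partial_y,\ \partial_x).$$
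Then $xW+yD=\sum_t\ell_tY_t$ and $v_t\ell_t=0$. The kernel $\mathbb F_t$ of $v_t$ is a subfield of $\mathbb F$. Embedding $\mathbb F$ in $\mathbb C((x))((y))$ and comparing coefficients shows that $\mathbb F_1\cap\mathbb F_3=\mathbb C$.

Let $\mathcal E$ be a complex vector space. A *map* means a $\mathbb C$-linear map $\eta:\mathcal E\to\mathbb F$, and its *rank* is the complex dimension of its image. Maps are differentiated, and multiplied by elements of $\mathbb F$, value by value. A *combination* of maps is a finite $\mathbb F$-linear combination. Let $\mathcal N(\eta)$ be the $\mathbb F$-span of all $\partial_x^i\partial_y^j\eta$ with $i,j\ge0$. We call $\eta$

- *$t$-flat* if $v_t\eta=0$;
- *$t$-transversal* if $\mathbb C[\partial_x,\partial_y]\eta$ is a finitely generated module over $\mathbb C[v_t]$.

For $s\ne t$ we have $\mathbb C[\partial_x,\partial_y]=\mathbb C[v_s,v_t]$. Hence every $s$-flat map is $t$-transversal.

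**Lemma A2.** (i) If $\mathcal N(\eta)$ is finite-dimensional over $\mathbb F$, then $\eta$ has finite rank. (ii) If $\eta$ is both a combination of $t$-flat maps and a combination of $t$-transversal maps, then $\eta$ has finite rank.

*Proof.* (i) Let $\nu=(\nu_1,\dots,\nu_n)^\top$ be a basis of $\mathcal N(\eta)$. This space is closed under differentiation, so $\partial_x\nu=\Gamma_x\nu$ and $\partial_y\nu=\Gamma_y\nu$ for matrices $\Gamma_x,\Gamma_y$ over $\mathbb F$.

Suppose that $\nu(\delta_1),\dots,\nu(\delta_{n+1})\in\mathbb F^n$ are linearly independent over $\mathbb C$. They are dependent over $\mathbb F$. Choose a nontrivial relation $\sum_ic_i\nu(\delta_i)=0$ with the fewest nonzero coefficients, and scale one of them to 1. Applying $\partial_x-\Gamma_x$ and $\partial_y-\Gamma_y$ gives
$$\sum_i(\partial_xc_i)\nu(\delta_i)=\sum_i(\partial_yc_i)\nu(\delta_i)=0.$$
These relations have fewer nonzero coefficients, so they are trivial. Thus every $c_i$ lies in $\mathbb C$, a contradiction. Therefore $\nu(\mathcal E)$ has complex dimension at most $n$. Since $\eta$ is a fixed combination of the $\nu_i$, its rank is at most $n$.

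(ii) Let $\mathcal R$ be the ring of differential operators $\sum_ic_iv_t^i$ with $c_i\in\mathbb F$. Division with remainder shows that its left ideals are principal, so $\mathcal R$ is left Noetherian.

Write $\eta$ as a combination of $t$-transversal maps. The $\mathbb F$-span of all derivatives of those maps is a finitely generated $\mathcal R$-module. By the product rule, it contains $\mathcal N(\eta)$ as a submodule. Hence $\mathcal N(\eta)$ has finitely many generators over $\mathcal R$.

Next write $\eta$ as a combination of $t$-flat maps. Derivatives of $t$-flat maps are $t$-flat, so each generator is a combination of $t$-flat maps. All the generators therefore lie in the $\mathbb F$-span of finitely many $t$-flat maps. That span is closed under $v_t$, so it is an $\mathcal R$-module and contains $\mathcal N(\eta)$. Now apply (i). ∎

We use two standard facts about a subfield $\Bbbk\subseteq\mathbb C$. They follow from the extension theorems for derivations and embeddings in Lang (2002, Chapters V and VIII). A *derivation* is an additive map that obeys the product rule.

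- **(F1)** Given numbers algebraically independent over $\Bbbk$, there is a derivation of $\mathbb C$ that vanishes on $\Bbbk$ and takes any prescribed values at those numbers.
- **(F2)** A number fixed by every automorphism of $\mathbb C$ that fixes $\Bbbk$ pointwise belongs to $\Bbbk$.

A derivation $\delta$ of $\mathbb C$ acts on $\mathbb C[[x,y]]$ coefficient by coefficient and extends to $\mathbb F$. It commutes with $\partial_x$ and $\partial_y$. For fixed $f\in\mathbb F$, the assignment $\delta\mapsto\delta f$ is $\mathbb C$-linear, and it is $t$-flat when $f\in\mathbb F_t$.

Call a series *admissible* if it has the form
$$p=c\prod_{t=1}^3a_t(\ell_t)\prod_{j=1}^Mb_j,\qquad b_j=\Lambda_j\big[\exp\{xf_j(\xi)+yk_j(\xi)\}\big],\tag{A1}$$
where

- $c\in\mathbb C\setminus\{0\}$, and each $a_t$ is a univariate series with constant term 1;
- $\Lambda_j$ is a linear functional on $\mathbb C[\xi]$ with $\Lambda_j[1]=1$, applied coefficientwise;
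- the polynomials $f_j$, $k_j$, and $f_j+k_j$ are nonconstant.

The *structural constants* of $p$ are $c$ and the coefficients of the $f_j$ and $k_j$. There are finitely many.

Let $\mathcal E$ be a space of derivations that vanish on these constants. For $\delta\in\mathcal E$, define a linear functional by $(\delta\Lambda_j)[\xi^n]=\delta(\Lambda_j[\xi^n])$. For $s\in\mathbb C[\xi]$, set
$$\eta_s(\delta)=(\delta\Lambda_j)[s\exp(xf_j+yk_j)],$$
so that $\eta_1(\delta)=\delta b_j$. The operators $v_1,v_2,v_3$ act on $\eta_s$ by multiplying $s$ by $k_j$, $f_j+k_j$, and $f_j$, respectively. The ring $\mathbb C[\xi]$ is a finitely generated module over the subring generated by any nonconstant polynomial. Since $\mathbb C[v_t]$ is Noetherian, it follows that
$$\delta\mapsto\delta b_j\ \text{ is $t$-transversal for } t=1,2,3.\tag{A2}$$
The product rule now gives, for each $t$,
$$\delta p=p\,\phi_t(\delta)+\text{a combination of $t$-transversal maps evaluated at }\delta,\tag{A3}$$
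where $\phi_t(\delta)=(\delta a_t)(\ell_t)/a_t(\ell_t)$ is $t$-flat.

**Lemma A3 (Uniqueness of the mixture).** Let $p_1,\dots,p_K$ be admissible, with univariate factors $a_{ut}$. Let $\Bbbk_u$ be the field generated by the coefficients of the $p_{u'}$, $u'\ne u$. Suppose that, for every $u$ and $t$, infinitely many coefficients of $a_{ut}$ are algebraically independent over $\Bbbk_u$. If $q_1,\dots,q_L$ are admissible and
$$\sum_{u=1}^Kp_u=\sum_{l=1}^Lq_l,$$
then $L\ge K$. If $L=K$, then the $q_l$ are a permutation of the $p_u$.

*Proof.* For a finite set $S\subset\mathbb C$, let $\mathcal E_u(S)$ be the space of derivations vanishing on $\Bbbk_u$, on $S$, and on the structural constants of $p_u$. Each such derivation annihilates $p_{u'}$ for $u'\ne u$.

Adjoining finitely many numbers to $\Bbbk_u$ lowers the transcendence degree of the coefficients of $a_{ut}$ by only a finite amount. By (F1), infinitely many coefficients of $\delta a_{ut}$ can therefore be prescribed freely within $\mathcal E_u(S)$. Writing $\phi_{ut}$ for the map in (A3) associated with $p_u$, we obtain
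$$\phi_{ut}\ \text{ has infinite rank on }\mathcal E_u(S).\tag{A4}$$

*Step 1. If $\sum_u(\beta_u-\gamma_u)p_u=0$ with $\beta_u\in\mathbb F_1$ and $\gamma_u\in\mathbb F_3$, then $\beta_u=\gamma_u\in\mathbb C$ for every $u$.*

Fix $u$ and apply $\delta\in\mathcal E_u(\emptyset)$ to get
$$(\beta_u-\gamma_u)\,\delta p_u+\sum_{u'}p_{u'}(\delta\beta_{u'}-\delta\gamma_{u'})=0.$$
The maps $\delta\mapsto\delta\beta_{u'}$ are 1-flat and the maps $\delta\mapsto\delta\gamma_{u'}$ are 3-flat, so all are 2-transversal. By (A3), the map $(\beta_u-\gamma_u)p_u\phi_{u2}$ is a combination of 2-transversal maps. It is also a multiple of a 2-flat map, so it has finite rank by Lemma A2. Then (A4) forces $\beta_u=\gamma_u$, and this element lies in $\mathbb F_1\cap\mathbb F_3=\mathbb C$.

Taking all $\gamma_u=0$, or all $\beta_u=0$, shows that the $p_u$ are linearly independent over $\mathbb F_1$ and over $\mathbb F_3$.

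*Step 2. Suppose $\sum_uc_up_u=\sum_{l\in I}q_l$, with $c_u\in\mathbb C$ and $I\subseteq\{1,\dots,L\}$. If $c_u\ne0$, then $p_u$ lies in the $\mathbb F_t$-span of $\{q_l:l\in I\}$ for every $t$.*

Let $S$ contain all the $c_{u'}$ and the structural constants of the $q_l$. On $\mathcal E_u(S)$ we have $c_u\delta p_u=\sum_{l\in I}\delta q_l$. Let $\tilde\phi_{lt}$ be the map in (A3) associated with $q_l$. Then
$$\eta=c_up_u\phi_{ut}-\sum_{l\in I}q_l\tilde\phi_{lt}$$
is a combination of $t$-flat maps. By (A3), it is also a combination of $t$-transversal maps. Lemma A2 shows that its kernel has finite codimension. By (A4), some $\delta$ in this kernel has $\phi_{ut}(\delta)\ne0$. For that $\delta$,
$$p_u=\sum_{l\in I}\frac{\tilde\phi_{lt}(\delta)}{c_u\phi_{ut}(\delta)}\,q_l,$$
and the coefficients belong to $\mathbb F_t$.

*Step 3. Conclusion.*

Apply Step 2 with all $c_u=1$. For $t=1$ and $t=3$, the $\mathbb F_t$-span of the $q_l$ contains the $K$ independent elements $p_u$. Hence $L\ge K$.

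If $L=K$, then for both values of $t$ the $q_l$ and the $p_u$ have the same $\mathbb F_t$-span. Thus
$$q_l=\sum_u\beta_{lu}p_u=\sum_u\gamma_{lu}p_u,\qquad \beta_{lu}\in\mathbb F_1,\quad \gamma_{lu}\in\mathbb F_3.$$
Step 1 gives $\beta_{lu}\in\mathbb C$. Step 2 with $I=\{l\}$ then shows that $p_u\in\mathbb F_1q_l$ whenever $\beta_{lu}\ne0$. By independence over $\mathbb F_1$, at most one $\beta_{lu}$ is nonzero. Exactly one is nonzero because $q_l\neq0$.

Each $q_l$ is therefore a constant multiple of a single $p_u$. Since $\sum_lq_l=\sum_up_u$ and the $p_u$ are independent, every $u$ occurs. Since $L=K$, each occurs once, with multiplier 1. ∎

### A1.2 Proofs of the results in Section 4

**Proof of Proposition 1.**

*Part 1.* Fix $(g,u,t)$ and condition on the draws for the other types in group $g$. The field in Assumption 4 is then fixed and countable. There are countably many nonzero polynomials over it, and each has a Lebesgue-null zero set in real space. Almost surely, none of them vanishes at the moments of $\varepsilon_t$ of order at least two.

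*Part 2.* Let $P_n$ be the Legendre polynomials, which satisfy $|P_n|\le1$ on $[-1,1]$. Draw $\omega_2,\omega_3,\dots$ independently and uniformly from $[-1,1]$. Let $\zeta$ have density
$$\tfrac12+\sum_{n\ge2}2^{-n}\omega_nP_n(s),\qquad -1\le s\le1.$$
This function is nonnegative. By orthogonality, it integrates to one and has mean zero. Orthogonality also shows that the $n$th moment of $\zeta$ is affine in $\omega_2,\dots,\omega_n$, with a nonzero coefficient on $\omega_n$. The same holds for the $n$th moment of $\varepsilon_t+\rho\zeta$. Its moments of orders $2,\dots,n$ therefore have a joint density. Make these draws independently for every cell and period, and apply part 1.

*Part 3.* For $n\ge2$, the $n$th cumulant is $c^n(\log\Gamma)^{(n)}(\kappa_{gu})$, where $c\neq0$ is the scale. Hölder's (1887) theorem states that $\Gamma$ satisfies no nonzero polynomial differential equation. Hence any nonzero polynomial in the functions $(\log\Gamma)^{(n)}$, $n\geq2$, is a nonzero analytic function on $(0,\infty)$ and has at most countably many zeros.

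Fix the shapes of the other types, and adjoin $c$ to the countable field in Assumption 4. For all but countably many $\kappa_{gu}$, the cumulants of order at least two are algebraically independent over this field. Moments and cumulants generate the same field, so infinitely many moments are algebraically independent as well. Fubini's theorem completes the proof. ∎

**Proof of Proposition 2 and Corollary 1.** Fix $g$ and define
$$p_u=\pi_{gu}\sum_{n\ge0}\frac{\mathbb E[(xW+yD)^n\mid G=g,U=u]}{n!}.$$
The observed distribution determines $\sum_up_u$. In (2), put $f_j=h_{j2}-h_{j1}$ and $k_j=h_{j3}-h_{j2}$. The unit effect cancels, leaving
$$xW+yD=\sum_t\ell_t\varepsilon_t+\sum_j\{xf_j(\xi_j)+yk_j(\xi_j)\}.$$
By independence, $p_u$ has the form (A1), where $a_{ut}$ is the moment series of $\varepsilon_t$ and $\Lambda_j$ is expectation over $\xi_j$. Our convention on absorbing shocks makes $f_j$, $k_j$, and $f_j+k_j$ nonconstant. Thus $p_u$ is admissible, and so are the corresponding series of any rival.

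Assumption 4 implies the hypothesis of Lemma A3, because $\Bbbk_u$ differs from the field in that assumption only by adjoining finitely many shares. The lemma shows that every rival has at least $K$ types. If the rival satisfies Assumption 4, we can exchange the two structures to obtain equality. This proves part 1.

For a rival with $K$ types, Lemma A3 gives the same series $p_u$ up to order. It therefore gives the same shares and within-cell moments. Relabel the rival's types so that they agree with the truth in group 0. By Lemma A1(i), its causal moderation is (3) for some $\sigma$.

Conversely, fix $\sigma$. In the true distribution of $(G,U,Y_1,Y_2,Y_3)$, rename type $\sigma(u)$ as $u$ in group 1 only. This preserves the observed distribution and Assumptions 3–4. Lemma A1(ii) supplies a rival whose causal moderation is (3). This proves part 2.

The value $\psi_{gu}$ is determined by $p_u$. If both structures satisfy Assumption 5, the permutation in each group must be the identity. Formula (1) then gives part 3.

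Corollary 1 follows because Assumptions 1–2 give $\mathbb E[\Delta Y(g,1)\mid G,U]=\mu_{gU}$. ∎

**Proof of Proposition 3.** Let $H$ be the event that a unit is in cell $(1,1)$ and its $\varepsilon_3$ exceeds the cell mean of $\varepsilon_3$. Put $b=\mathbb P(H\mid G=1)$ and $\bar\mu=\mathbb E[D\mid H]$. Since $\varepsilon_3$ is nonconstant and independent of the other shocks, $b>0$ and $\bar\mu>\mu_{11}$.

Reassign each unit in $H$ to type 2 with probability $\rho$, independently of everything else. The observed distribution does not change. The two affected shares become $\pi_{11}-\rho b$ and $\pi_{12}+\rho b$, and the two affected means become
$$\mu_{11}(\rho)=\frac{\pi_{11}\mu_{11}-\rho b\bar\mu}{\pi_{11}-\rho b},\qquad \mu_{12}(\rho)=\frac{\pi_{12}\mu_{12}+\rho b\bar\mu}{\pi_{12}+\rho b}.$$
For small $\rho\geq0$, all cells keep positive probability and Assumption 5 continues to hold. Lemma A1 supplies a structure satisfying Assumptions 1–2. Expanding (1), its causal moderation is
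$$\tau(\rho)=e\,\mathbb E[D\mid G=1]-(1-e)\,\mathbb E[D\mid G=0]+(1-e)\sum_u\pi_{0u}\mu_{1u}(\rho)-e\sum_u\pi_{1u}(\rho)\mu_{0u}.$$
Regard this as a rational function of $\rho$. At $\rho=\pi_{11}/b$, the term containing $\mu_{11}(\rho)$ has a pole because $\bar\mu\ne\mu_{11}$, and every other term is finite. Hence $\tau(\rho)$ is not constant on any interval. It is continuous near zero, which proves part 1.

For part 2, start from the reassigned distribution and replace $Y_1$ by $Y_2-W^*$. Within each cell, draw $W^*$ from the distribution of $W$, independently of all other variables. This preserves the distribution of $(G,Y_2,Y_3)$ and the value $\tau(\rho)$. It preserves Assumption 5 because $\psi$ involves only one of $W$ and $D$. Assumption 3 now holds with $\alpha=Y_2$, $M=0$, and $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(-W^*,0,D)$. Apply Lemma A1 again.

In part 3, the shocks in the two cells have product distributions that agree in every factor except that of $\varepsilon_3$. The reassignment changes only that factor. Assumption 3 is therefore preserved, and the structures from part 1 are rivals. ∎

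### A1.3 Proofs of the results in Section 5

**Proof of Proposition 4.** Suppress $g$. The quantities $\pi_u$, $\mu_u$, and $\psi_u$ are polynomials in $\theta$ with rational coefficients. Let $S(\theta)$ collect the $3K$ sums
$$\sum_u\psi_u^{\,i+1},\qquad \sum_u\pi_u\psi_u^{\,i},\qquad \sum_u\mu_u\psi_u^{\,i},\qquad i=0,\dots,K-1.$$

Choose a complex $\theta^*$ whose coordinates are algebraically independent over $\mathbb Q$. It need not correspond to probability distributions. Through (A1), it defines admissible series $p_1,\dots,p_K$ that satisfy the hypothesis of Lemma A3. Let $\Bbbk$ be the field generated by all the $m_{ij}(\theta^*)$.

An automorphism of $\mathbb C$ that fixes $\Bbbk$ acts on series coefficientwise. It fixes $\sum_up_u$ and sends admissible series to admissible series. By Lemma A3, it permutes the $p_u$. It therefore permutes the triples $(\pi_u,\mu_u,\psi_u)$ and fixes $S(\theta^*)$. By (F2), each entry of $S(\theta^*)$ lies in $\Bbbk$.

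Take a common denominator. We obtain an integer $N$, a polynomial $Q$, and a vector of polynomials $P$, all with rational coefficients, such that $Q(m(\theta^*))\neq0$ and
$$Q(m(\theta))\,S(\theta)=P(m(\theta))\tag{A5}$$
at $\theta=\theta^*$. Because the coordinates of $\theta^*$ are algebraically independent, (A5) is a polynomial identity and holds for every $\theta$. The inequality $Q(m(\theta^*))\ne0$ proves part 1.

Whenever $Q(m)\ne0$, identity (A5) determines $S=P(m)/Q(m)$. Newton's identities turn the power sums of the $\psi_u$ into the monic polynomial whose roots are the $\psi_u$. Under Assumption 5, these roots are real and distinct, and sorting them fixes the labels. The remaining entries of $S$ form two invertible Vandermonde systems, which determine the $\pi_u$ and $\mu_u$.

Do this in both groups and substitute into (1) to define $\Psi$. Every step is smooth on the open set where $Q\ne0$ and the roots are real and distinct. This proves part 2. ∎

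**Proof of Proposition 5.** Part 1 follows from the central limit theorem and the delta method.

For part 2, the exponential moment gives $\operatorname{sd}(W^iD^j\mid G=g)\le C^{i+j}(i+j)!$ for some constant $C$. Hence
$$\sum_{i+j\ge1}\frac{\operatorname{sd}(W^iD^j\mid G=g)}{\{(i+j)!\}^2}<\infty.$$
Let $\theta_g$ be a true parameter for group $g$. Conditioning on the group size and applying Markov's inequality gives $C_g(\theta_g)=O_p(n^{-1/2})$. By construction, $C_g(\hat\theta_g)\le C_g(\theta_g)+1/n$. Once $N_n\ge N$, the triangle inequality gives $m(\hat\theta_g)-m_g=O_p(n^{-1/2})$.

With probability tending to one, $(\hat e,m(\hat\theta_0),m(\hat\theta_1))$ thus lies in the domain of $\Psi$. Identity (A5) holds at $\hat\theta_g$, so on this event $\hat\tau=\Psi(\hat e,m(\hat\theta_0),m(\hat\theta_1))$. The smoothness of $\Psi$ gives the rate. ∎

### A1.4 Proof of the result in Section 6

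**Proof of Proposition 6.** The proof of Lemma A1(i), with $(U,V)$ in place of $U$, gives (4).

Assumption 6 is a case of (2), with $\alpha=Y_2-\varepsilon_2$ and one persistent shock whose responses are $(-V,0,h_{gu}(V))$. Consider a competing structure as in the statement, and mark its objects with tildes. Lemma A3 and Assumption 5 show, as in the proof of Proposition 2, that it has the same cell probabilities and within-cell moment series. For $K=1$ this is immediate without Assumptions 4–5.

Fix a cell and write $h=h_{gu}$. We have
$$b\prod_ta_t(\ell_t)=\tilde b\prod_t\tilde a_t(\ell_t),\qquad b=\mathbb E\exp\{xV+yh(V)\},$$
as formal series. The transitory shocks have mean zero, so $r=\tilde b/b$ has constant term 1 and no linear terms.

Let $\mathcal E$ be the space of derivations vanishing on the coefficients of $h$ and $\tilde h$. The map $\eta(\delta)=\delta b$ has infinite rank by (F1), because $b(x,0)$ is the moment series of $V$. Logarithmic differentiation gives
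$$\frac{\delta b}{b}-\frac{\delta\tilde b}{\tilde b}=\chi_1(\delta)+\chi_2(\delta)+\chi_3(\delta),\tag{A6}$$
where $\chi_t$ is $t$-flat. Both $h(v)$ and $v+h(v)$ are nonconstant, so (A2) shows that $\eta$ is $t$-transversal for every $t$.

Suppose that $\tilde h(v)$ or $v+\tilde h(v)$ is constant. Then $\delta\mapsto\delta\tilde b/\tilde b$ is 1-flat or 2-flat and can be absorbed into the right side of (A6). Each resulting $\chi_t$ is a combination of $t$-transversal maps, so it has finite rank by Lemma A2. Then $\eta$ has finite rank, a contradiction.

Thus (A2) applies to $\tilde b$ as well. By (A6) and Lemma A2, each $\chi_t$ has finite rank. Restrict $\mathcal E$ to their common kernel, which has finite codimension. There $\eta$ still has infinite rank, and $\delta\tilde b=r\,\delta b$.

From the definitions of $b$ and $\tilde b$,
$$\{\partial_y-h(\partial_x)\}\delta b=0,\qquad \{\partial_y-\tilde h(\partial_x)\}\delta\tilde b=0.$$
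Substitute $\delta\tilde b=r\,\delta b$ and eliminate $\partial_y\delta b$. This gives $T\eta=0$, where
$$T=h(\partial_x)+\frac{r_y}{r}-\tilde h\Big(\partial_x+\frac{r_x}{r}\Big)$$
is a differential operator in $\partial_x$ alone, and $r_x,r_y$ are the partial derivatives of $r$.

If $T\ne0$, the maps $\partial_x^i\eta$ span a finite-dimensional space over $\mathbb F$. Since $\partial_x^i\partial_y^j\eta=\partial_x^ih(\partial_x)^j\eta$, that space is $\mathcal N(\eta)$. Lemma A2(i) would then give $\eta$ finite rank. Hence $T=0$. In particular, $h$ and $\tilde h$ have the same degree $d\geq1$ and the same leading coefficient.

If $d\ge2$, comparing the coefficients of $\partial_x^{d-1}$ in $T=0$ shows that $r_x/r$ is constant. It vanishes at the origin, so $r_x=0$. Now $T=0$ reads $\tilde h(\partial_x)-h(\partial_x)=r_y/r$. Thus $r_y/r$ is also constant, and hence zero. Therefore $r=1$ and $\tilde h=h$, and $\tilde V$ has the same moments as $V$.

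If $d=1$, the slopes agree. Within the cell, $\mathbb E\tilde V=\mathbb EW=\mathbb EV$ and $\mathbb E\tilde h(\tilde V)=\mathbb ED=\mathbb Eh(V)$, so the intercepts agree as well.

For each type, the two structures therefore have the same $h_{0u}$ and $h_{1u}$. In both cells of that type, they also agree on every moment of $V$ needed to average $h_{1u}(V)-h_{0u}(V)$. By (4), they have the same causal moderation. ∎
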